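# The Batch-Size Window for Fast Learning Rate Transfer up to Compute-Optimal Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

In sketched linear regression with power-law spectra, the gradient descent learning rate tuned at width $n$ is known to transfer only while the horizon $T$ stays below roughly $\sqrt n$. For all but very easy targets, this is far short of compute-optimal training. We determine when the learning rate of minibatch SGD transfers, from $T=n^{1/2+\varepsilon}$ up to and including the compute-optimal horizon, at every batch size $B$. Let $B_*$ denote the critical batch size. Before the compute-optimal horizon, transfer is fast if and only if $B\ll nB_*$. At that horizon, it is fast if and only if $B_*\ll B\ll nB_*$, apart from isolated coincidences in one range of exponents. Inside this window, widening the model lowers the loss by a constant factor while the tuned learning rate remains asymptotically optimal. We also prove that overtrained proxies fail. Scaling width and horizon together instead gives near-optimal tuning at a cost independent of the target size.

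## 1. Introduction

The μ-transfer strategy [17] tunes hyperparameters on a narrow proxy and reuses them on a wide model. Ghosh et al. [7] proposed a way to measure its success. Let $L_n(\eta)$ be the loss at width $n$ after $T$ steps with learning rate $\eta$, and let $\eta_n$ minimize it. They compare three quantities.

- **Loss gap:** $a_{n,T}=|L_n(\eta_n)-L_\infty(\eta_\infty)|$.
- **Hyperparameter gap:** $b_{n,T}=|\eta_n-\eta_\infty|$.
- **Transfer suboptimality gap:** $c_{n,T}=L_\infty(\eta_n)-L_\infty(\eta_\infty)$.

Transfer is called *fast* if $c_{n,T}=o_p(a_{n,T})$.

Fast learning rate transfer was first proved in [1], for gradient descent (GD) in sketched linear regression with slowly growing $T$. That paper also found that the optimal learning rate lies within $O(\log T/T)$ of the stability edge. Since the edge fluctuates by $n^{-1/2}$, long runs should fail. Wen et al. [16] confirmed this $\sqrt n$ barrier and showed that GD transfers at compute-optimal scale only for very easy targets.

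For constant-step SGD with label noise, [16] describe a dilemma. At small batch sizes the final loss of a run is too noisy to tune on, and at large batch sizes the trajectories reduce to GD. Yet large models are trained far beyond $T=\sqrt n$ [8], and their tuned learning rates are often stable across widths with visibly different losses [7, 17]. We identify when this happens in the sketched model.

### 1.1. Our Contributions

**A necessary and sufficient condition.** Two explicit scales decide the question: the critical batch size $B_*$, and the width $n_*$ for which $T$ is the compute-optimal horizon. For $T\ge n^{1/2+\varepsilon}$ we obtain the following picture.

| | $B\lesssim B_*$ | $B_*\ll B\ll nB_*$ | $B\gtrsim nB_*$ |
|---|---|---|---|
| $n\gg n_*$ | fast | fast | diverges with positive probability |
| $n\asymp n_*$ | not fast | fast | diverges with positive probability |

The lower-left entry may have isolated exceptions, described in Theorem 2. In the first two columns we also find the exact order of the loss gap and bound the other two gaps.

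**The mechanism.** Gradient noise keeps the optimal learning rate at distance $\sqrt{B_*/B}$ from the edge. This margin must exceed the edge fluctuation, which gives $B\ll nB_*$. When $B\gg B_*$ the margin is small, so the top eigenvalue alone fixes the learning rate to leading order. The rest of the spectrum can then change the loss by a constant factor without spoiling transfer.

**Transfer across scales.** A proxy trained far beyond its capacity selects a learning rate that is much too small. A proxy trained to its own compute-optimal horizon selects a near-optimal one for every larger compute-optimal model. For hard targets, one run per grid point suffices.

**Implications.** To our knowledge, this is the first proof of fast learning rate transfer at a common compute-optimal horizon for hard targets. It shows that, for the purpose of transfer, SGD behaves like GD only once $B\gtrsim nB_*$. This is a factor $n$ beyond the batch size at which their trajectories agree.

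## 2. Problem Setting

We use the model of [1]. On $\mathcal H=\ell^2(\mathbb N)$, let $\Sigma=\operatorname{diag}(\lambda_k)$ and let $b\in\mathcal H$ be the target. Draw $z_1,\dots,z_n$ independently from $\mathcal N(0,\Sigma)$ and set
$$Z\theta=n^{-1/2}\textstyle\sum_i\theta_iz_i,\qquad A_n=ZZ^*,\qquad A_\infty=\Sigma .$$
An input is $\Sigma^{1/2}g$, where $g$ is a standard Gaussian sequence. Its label is $\langle g,b\rangle+\sigma\nu$, with independent $\nu\sim\mathcal N(0,1)$ and fixed $\sigma\ge0$. The student predicts $\langle g,Z\theta\rangle$.

We run SGD on the half squared error from $\theta_0=0$, with constant learning rate $\eta$ and $B$ fresh samples per step. The residual $u_j=b-Z\theta_j$ satisfies
$$u_j=u_{j-1}-\frac{\eta}{B}A_n\sum_{i=1}^B g_{ji}\big(\langle g_{ji},u_{j-1}\rangle+\sigma\nu_{ji}\big),\qquad u_0=b. \tag{1}$$
The same recursion defines the infinite-width model. The loss is the excess risk $L_n(\eta)=\mathbb E[\|u_T\|^2\mid A_n]$. It is averaged over the data and remains random through the sketch. Let $\eta_n$ be any minimizer over $\eta\ge0$.

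**Assumption 1 (Source-capacity condition).** *We have $\lambda_k=k^{-\alpha}$ and $b_k^2=k^{-\beta}$ with $\alpha,\beta>1$. If $\sigma=0$, we also require $\beta<2\alpha$.*

This assumption holds throughout. Put $\rho=(\beta-1)/\alpha$ and $s=1-1/\alpha$, and call the target *hard* if $\rho<1$. Both $T$ and $B$ may depend on $n$. Define
$$B_*=1+\sigma^2T^\rho,\quad h=\min\{1,(B/B_*)^{\frac1{1+\rho}}\},\quad \ell=\min\{1,(B_*/B)^{\frac12}\},\quad t=hT. \tag{2}$$
Here $h$ will be the order of the optimal learning rate, $\ell$ its stability margin, and $t$ the effective training time. Finally, set
$$n_*=t^{1/\alpha}\Lambda,\qquad \Lambda=\Lambda(t)=\begin{cases}1,&\rho<1,\\ \log t,&\rho=1,\\ t^{\rho-1},&\rho>1.\end{cases}$$
Theorem 1 shows that the finite-width error balances the optimization error exactly when $n\asymp n_*$. Following [3, 11, 16], we call this balance *compute-optimal* for the given batch size.

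## 3. Transfer under a Common Time Horizon

In this section the proxy and the wide model share $T$ and $B$.

**Assumption 2 (Horizon range).** *For some fixed $\varepsilon>0$, we have $T\ge n^{1/2+\varepsilon}$, and $n_*=O(n)$.*

**Theorem 1 (Fast-transfer rates for SGD).** *Under Assumption 2, $\eta_\infty\asymp h$ and $L_\infty(\eta_\infty)\asymp t^{-\rho}$. Put $\delta=n_*/n+\sqrt{\Lambda/n}$. If $B=o(nB_*)$, then*
$$a_{n,T}=\Theta_p(t^{-\rho}\delta),\qquad b_{n,T}=O_p\big(h(\ell\delta+n^{-1/2})\big),\qquad c_{n,T}=O_p\Big(t^{-\rho}\Big(\ell\delta^2+\frac1{\ell n}\Big)\Big).$$

In particular, if $n\asymp n_*$ and $B_*\ll B\ll nB_*$, the loss gap is as large as the loss itself, whereas $c_{n,T}/a_{n,T}=O_p(\sqrt{B_*/B})$.

**Theorem 2 (Failure outside the window).** *Let Assumption 2 hold with $n_*/n\to x$.*

*(a) Suppose $B/(nB_*)\to\chi\in(0,\infty]$. Then $\eta_n$ exceeds the infinite-width edge $2/(1+1/B)$ with probability tending to some $p\in(0,\frac12]$. With probability at least $p-o(1)$, we have $c_{n,T}\ge\exp(n^{\varepsilon/2})$. If $\chi=\infty$, then $p=\frac12$. If $\sigma=x=0$, then*
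$$p=\mathbb P\big\{\mathcal N(0,1)>(2\rho\chi)^{-1/2}\big\}.$$

*(b) Suppose $x>0$ and $B/B_*$ has a finite limit. When $\sigma>0$ and $2<\beta<\alpha+1$, suppose also that $x$ avoids a certain discrete subset of $(0,\infty)$, which depends on that limit. Then $c_{n,T}/a_{n,T}$ converges in probability to a positive constant.*

**Corollary 3 (The batch-size window).** *Under Assumption 2, transfer is fast if*
$$\frac{B}{nB_*}\to0\qquad\text{and}\qquad \min\Big\{\frac{n_*}{n},\frac{B_*}{B}\Big\}\to0.$$
*Apart from the discrete exceptions in Theorem 2(b), these conditions are also necessary.*

For example, take a hard target with noiseless labels. For $n^{1/2+\varepsilon}\le T\ll n^\alpha$, transfer is fast exactly when $B\ll n$. At the compute-optimal horizon $T\asymp n^\alpha$, it is fast exactly when $1\ll B\ll n$.

## 4. Transfer under Jointly Growing Width and Horizon

If the wide model is itself compute-optimal, a much narrower proxy with the same horizon is overtrained. The next result shows what then goes wrong.

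**Theorem 4 (Overtrained proxies).** *Suppose $T/(n^\alpha\log(BT))\to\infty$. With probability tending to one,*
$$\eta_n\le \frac{Cn^\alpha\log(BT)}{T},\qquad L_\infty(\eta_n)\ge c\,\big(n^\alpha\log(BT)\big)^{-\rho}.$$

Thus, up to a logarithm, the transferred loss is bounded below in terms of the proxy's width alone.

To avoid this, fix $B$ and $x>0$, and train each width $n$ for a horizon $T_n$ such that $n_*/n\to x$. Write $h_n$ for the resulting value of $h$. It equals $1$ if $\sigma=0$, and it is of order $T_n^{-\rho/(1+\rho)}$ otherwise.

We search over $\eta=h_nv$, with $v$ in the mean-square stable range $J$. If $\sigma>0$, then $J=(0,\infty)$. If $\sigma=0$, then $J$ consists of the $v\in(0,2/\omega)$ for which
$$\kappa(v):=\frac1B\sum_k\frac{v\lambda_k}{2-\omega v\lambda_k}<1,\qquad \omega:=1+\frac1B. \tag{3}$$

**Theorem 5 (Tuning cost independent of the target).** *Fix a finite grid $\mathcal G\subset J$. Let $\hat v\in\mathcal G$ minimize one of the following scores at width $n$:*

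*(i) the loss $L_n(h_nv)$;*

*(ii) if $\rho<1$, the average of $\|u_j\|^2$ over the last $\lceil T_n/\log T_n\rceil$ steps of a single run.*

*There is a smooth positive function $\Psi_x$ on $J$, with a unique nondegenerate minimum, such that for every sequence of widths $M\ge n$,*
$$\frac{L_M(h_M\hat v)}{\min_{\eta\ge0}L_M(\eta)}\xrightarrow{P}\frac{\min_{\mathcal G}\Psi_x}{\min_J\Psi_x}.$$

Consequently, for any tolerance, a fixed grid and a fixed proxy width give a near-optimal learning rate at every larger scale. Score (ii) addresses the small-batch side of the dilemma in [16]: although the final loss need not concentrate, the smoothed loss does.

**Remark.** The results concern a constant learning rate and exact power laws. Theorems 1, 2 and 4 use the data-averaged loss, and "fast" is meant in the sense of [1, 7]. We do not treat noiseless targets with $\beta\ge2\alpha$, or horizons between those of Assumption 2 and Theorem 4.

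## Appendix A. Additional related works

The closest work is [16], which defines fast transfer through grid search. For GD, it proves fast transfer at compute-optimal scale exactly when $\beta\ge3\alpha$, and it studies the probability of crossing the edge. For noiseless SGD, it proves collapse of the loss curves after rescaling by $BT^{1+s}$. With label noise and $\beta>\alpha$, it proves fast transfer of the normalized peak of a decaying schedule under joint scaling. Sakai and Imaizumi [13] treat full-batch training of shallow linear networks for $T=o(\sqrt n)$.

Several of our ingredients are known. The loss recursion and its Volterra form come from [5, 11], and scaling laws for the model appear in [3, 10, 11]. The scales $h$ and $B_*$ appear in [4, 16]. The first- and second-order finite-width terms for GD were found in [1] and treated by resolvents in [16]. The fixed-point equation in Appendix D is the Marchenko–Pastur equation; see [6] for a dimension-free version. What we add is the analysis of the noise-induced margin, estimates uniform in $B$ up to $n\asymp n_*$, and the matching failure results.

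## Appendix B. Notations and SGD identities

Constants may depend on $\alpha,\beta,\sigma,\varepsilon$, the bound on $n_*/n$, and fixed compact sets. "Whp" means with probability tending to one.

We use Vitali's theorem in the following form. If random analytic functions are locally uniformly $O_p(1)$ and converge in probability on an interval to a deterministic limit, then they converge locally uniformly in probability, with all derivatives. This follows from Montel's theorem and the identity theorem.

Let $A\in\{A_n,\Sigma\}$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Put
$$q(\mu)=1-\eta\mu(2-\omega\eta\mu),\qquad \bar\eta=\frac{2}{\omega\mu_1},$$
$$F_j=\langle b,q(A)^jb\rangle,\qquad K_j=\frac{\eta^2}{B}\operatorname{tr}\big(A^2q(A)^{j-1}\big)\ \ (j\ge1),\qquad U=\sum_{r\ge1}K^{*r},$$
where $*$ denotes convolution. A superscript $\circ$ denotes the *bulk* part, obtained by deleting the contribution of $\mu_1$. The deleted term is the *top* part. Subscripts $n$ and $\infty$ indicate the width.

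**Lemma 6 (Exact dynamics).** *We have*
$$L=F_T+N,\qquad N=\sum_{j=1}^TU_j(\sigma^2+F_{T-j}). \tag{4}$$
*For $\eta\ge0$ all terms are nonnegative, and the partial sums of $K$ and $U$ are nondecreasing in $\eta$. If $\mu_2\le\mu_1/2$ and $\eta\in[0,\bar\eta]$, then $F_j^\circ$ is nonincreasing in both $\eta$ and $j$.*

**Proof.** Write (1) as $u_j=(I-\eta A)u_{j-1}-\eta A\zeta_j$. By Wick's formula, given the past, $\zeta_j$ is centered with covariance $B^{-1}\{u_{j-1}\otimes u_{j-1}+(\sigma^2+\|u_{j-1}\|^2)I\}$. Hence, in an eigenbasis of $A$,
$$\mathbb E_{j-1}u_{j,k}^2=q(\mu_k)u_{j-1,k}^2+\frac{\eta^2\mu_k^2}{B}\big(\sigma^2+\|u_{j-1}\|^2\big). \tag{5}$$
Therefore $R_j=\mathbb E\|u_j\|^2$ solves $R_j=F_j+\sum_{i=1}^jK_i(\sigma^2+R_{j-i})$, and iteration gives (4).

As a function of $y=\eta\mu$, the factor $q$ is nonnegative, decreases on $[0,1/\omega]$, and increases afterwards. This proves the claim about $F^\circ$. It also shows that
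$$y^2\sum_{j<m}q^j=\frac{y(1-q^m)}{2-\omega y}$$
is nondecreasing: use the right side for $y\le1/\omega$ and the left side afterwards. Finally, convolution of nonnegative sequences preserves the ordering of partial sums. ∎

## Appendix C. Basic bounds

Assumption 2 is in force in Appendices C–F. It implies $t\to\infty$, $t\lesssim n^\alpha$ and $\Lambda/n\to0$.

### C.1. The sample covariance

Let $E=A_n-\Sigma$. For symmetric $Q$ and $H\succeq0$, Wick's formula gives
$$\mathbb E|\operatorname{tr}QE|^2=\tfrac2n\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2,\qquad \mathbb E[EHE]=\tfrac1n\{\Sigma H\Sigma+\operatorname{tr}(\Sigma H)\Sigma\}\preceq\tfrac2n\operatorname{tr}(\Sigma H)\Sigma. \tag{6}$$
In particular $\|E\|=O_p(n^{-1/2})$. The top eigenvalue of $\Sigma$ is simple, so
$$\mu_1(A_n)=1+E_{11}+O_p(1/n),\qquad \sqrt n\,E_{11}\Rightarrow\mathcal N(0,2). \tag{7}$$
The squared overlap of $b$ with the top eigenvector is $1+O_p(n^{-1/2})$.

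Integral comparison gives, as $\lambda\to0$,
$$D(\lambda):=\sum_k\frac{\lambda_k}{\lambda_k+\lambda}=c_\alpha\lambda^{-1/\alpha}+O(1),\qquad S(\lambda):=\sum_k\frac{b_k^2\lambda_k}{(\lambda_k+\lambda)^2}\sim c\,\lambda^{\rho-1}\Lambda(1/\lambda). \tag{8}$$
The first estimate is uniform over all $\lambda>0$.

**Lemma 7.** *With probability at least $1-2e^{-cn}$, we have $\Sigma\preceq C(A_n+n^{-\alpha})$.*

**Proof.** Let $\Pi$ project onto the first $m=\lfloor n/4\rfloor$ coordinates. The Gaussian smallest singular value bound gives $\|Z^*\Pi u\|\ge\frac14\|\Sigma^{1/2}\Pi u\|$ for all $u$. Chevet's inequality and Gaussian concentration give
$$\|Z^*(I-\Pi)\|^2\lesssim\lambda_m+\tfrac1n\textstyle\sum_{k>m}\lambda_k\lesssim n^{-\alpha}.$$
Each fails with probability at most $e^{-cn}$; see [15]. Together they imply $\|\Sigma^{1/2}u\|\le4\|Z^*u\|+Cn^{-\alpha/2}\|u\|$. ∎

Let $\mathcal E$ be the event that this bound holds and $\|E\|\le n^{-1/3}$. Since $\lambda_2<1/2$, on $\mathcal E$ and for large $n$ the spectrum avoids a fixed neighborhood of $1/2$, and $\mu_2\le\mu_1/2$.

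### C.2. Resolvent expansion

There are $c,\vartheta>0$ such that
$$|1-2y+\omega y^2|\le e^{-c|y|}\qquad\text{if }\ \omega|y|\le1.1,\ \ |\arg y|\le3\vartheta. \tag{9}$$
Indeed, $(1-|1-2y+\omega y^2|^2)/|y|$ is continuous in polar coordinates, including at $|y|=0$, and it is at least $0.9$ when $\arg y=0$. For an arbitrarily small fixed $a>0$, let
$$\Omega=\{\eta\in\mathbb C:\ ah\le|\eta|\le\min(h/a,\,2.1/\omega),\ |\arg\eta|\le\vartheta\}.$$

Write $\tau=1+hj$, and let $\Gamma_j$ be the boundary of
$$\{|z|\le1/(2\tau)\}\cup\{|z|\le1/2,\ |\arg z|\le\vartheta\}.$$
By (9), for $\eta\in\Omega$ and $j\le T$ we have $|q(z)^j|\le Ce^{-c\tau|z|}$ on both $\Gamma_j$ and $\Gamma_T$. On $\mathcal E$ these contours enclose exactly the bulk spectrum, and $|z-\mu|\ge c(|z|+\mu)$ for every eigenvalue $\mu$.

Set $G=(z-\Sigma)^{-1}$ and $G_n=(z-A_n)^{-1}$. Inserting $G_n-G=GEG+GEG_nEG$ into Cauchy's formula defines
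$$F^\circ_{n,j}-F^\circ_{\infty,j}=F^{(1)}_j+F^{(2)}_j,\qquad K^\circ_{n,j}-K^\circ_{\infty,j}=K^{(1)}_j+K^{(2)}_j .$$
The first-order terms are linear in $E$, and $K^{(1)}$ involves only the diagonal of $E$.

Fix $\gamma\in(0,s)$, with $\gamma>\rho-1$ if $\sigma=0$. Assumption 1 makes this possible.

**Lemma 8 (Finite-width corrections).** *For $0\le j\le T$,*
$$\mathbb E\sup_\Omega|F^{(1)}_j|\lesssim\tau^{-\rho}\sqrt{\Lambda/n},\qquad \mathbb E\,1_{\mathcal E}\sup_\Omega|F^{(2)}_j|\lesssim\tau^{-\rho}\,n_*/n .$$
*Uniformly over $1\le j\le T$ and $\eta\in\Omega$,*
$$|K^{(1)}_j|\le O_p(n^{-1/2})\frac{h^2}{B}\tau^{-1-\gamma},\qquad |K^{(2)}_j|\le o_p(n_*/n)\frac{h^2}{B}\tau^{-1-\gamma}.$$

**Proof.** Let $p_j(\mu)=q(\mu)^j1\{\mu<1/2\}$, and write $p_j[\cdot,\cdot]$ for its divided difference. Then
$$F^{(1)}_j=\sum_{k,l}b_kb_lE_{kl}\,p_j[\lambda_k,\lambda_l]. \tag{10}$$
For eigenvalues $\mu\le\mu'$ we have $|p_j[\mu,\mu']|\lesssim e^{-c\tau\mu}/(\mu'+1/\tau)$. If both are in the bulk and $\mu'\le2\mu+1/\tau$, this follows by bounding $p_j'$. Otherwise, bound the two values separately. By (6) and (8),
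$$\mathbb E|F_j^{(1)}|^2\lesssim\frac{S(1/\tau)}n\sum_kb_k^2\lambda_ke^{-c\tau\lambda_k}\lesssim\tau^{-2\rho}\frac{\Lambda}{n}.$$
The same holds on a slightly larger domain than $\Omega$, so the mean value inequality bounds the supremum.

For the remaining terms, put $r=|z|$ and $H=(\Sigma+r)^{-1}$. On $\mathcal E$ we have $|G_n|\preceq C(A_n+r)^{-1}\preceq C'H$, because $r\gtrsim n^{-\alpha}$. Thus (6) gives
$$\mathbb E\,1_{\mathcal E}|\langle b,GEG_nEGb\rangle|\lesssim D(r)S(r)/n, \tag{11}$$
$$\mathbb E|\operatorname{tr}GEG|\lesssim\frac{D(r)}{r\sqrt n},\qquad \mathbb E\,1_{\mathcal E}|\operatorname{tr}GEG_nEG|\lesssim\frac{D(r)^2}{rn}.$$
Integrating (11) against $e^{-c\tau r}$ on $\Gamma_j$ bounds $F^{(2)}_j$.

For $K$, use the single contour $\Gamma_T$ and the bound $|z^2q(z)^{j-1}|\lesssim\tau^{-1-\gamma}r^{1-\gamma}$. The resulting random integrals depend on neither $j$ nor $\eta$. Their means are at most constant multiples of
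$$n^{-1/2}\int_{\Gamma_T}r^{-\gamma-1/\alpha}|dz|=O(n^{-1/2}),\qquad n^{-1}\int_{\Gamma_T}r^{-\gamma-2/\alpha}|dz|=o(t^{1/\alpha}/n),$$
since $\gamma+1/\alpha<1$. ∎

## Appendix D. The finite-width learning curve

Let $\phi_0(\xi)=\Gamma(\rho)\xi^{-\rho}/\alpha$ and $\varsigma=1/\alpha+(1-\rho)_+$. By (8), there is $c_1>0$ such that
$$t^{\rho-1}D(y/t)S(y/t)/n_*\to c_1\Gamma(\varsigma)\,y^{-\varsigma}\qquad(y>0). \tag{12}$$
We now define $\phi_x$ for $x>0$. If $\rho\ge1$, set $\phi_x(\xi)=\phi_0(\xi)+c_1x\,\xi^{-s}$.

If $\rho<1$, put $X=c_\alpha x$ and let $\psi(y)$ be the positive solution of $\psi=y+X\psi^s$. Define $\phi_x$ by
$$\int_0^\infty e^{-y\xi}\phi_x(\xi)\,d\xi=c_\rho\frac{\psi(y)^\rho}{y},\qquad c_\rho=\frac{\Gamma(\rho)\Gamma(1-\rho)}{\alpha}. \tag{13}$$

**Lemma 9 (Shape of the limit).** *The function $\phi_x$ exists, is completely monotone, and is not constant. For $x>0$,*
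$$\phi_x>\phi_0,\qquad \rho\,\phi_x(\xi)+\xi\phi_x'(\xi)>0.$$
*If $\rho\ge1$ or $\beta\le2$, then $\phi_x'(\xi)\ne\phi_0'(\xi)$ for all $x,\xi>0$. Otherwise, for fixed $\xi$, equality holds only on a discrete set of $x>0$.*

**Proof.** For $\rho\ge1$ the claims follow from $s<\rho$. Suppose $\rho<1$.

We use two facts from [14, Chapters 6–7]. Complete Bernstein functions are closed under positive linear combinations, powers in $(0,1]$, and pointwise limits. If $f\ne0$ is one, then $f(y)/y$ and $1/f(y)$ are Stieltjes functions.

The iteration $\psi_{i+1}=y+X\psi_i^s$, started at $\psi_0=y$, increases to $\psi$. So $\psi$ is a complete Bernstein function. A nonzero Stieltjes function vanishing at infinity is the Laplace transform of a strictly positive, completely monotone function. This gives $\phi_x$. By taking convolutions, it also shows that every negative power of $\psi$ is the Laplace transform of a strictly positive continuous function.

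Now use $y=\psi(1-X\psi^{-1/\alpha})$ and $\psi'=(1-sX\psi^{-1/\alpha})^{-1}$. They give
$$\psi^\rho-y^\rho=\sum_{i\ge1}\Big|\binom\rho i\Big|X^i\psi^{\rho-i/\alpha},\qquad \frac1y=\sum_{i\ge0}X^i\psi^{-1-i/\alpha}.$$
The product is a positive combination of negative powers of $\psi$, so $\phi_x>\phi_0$. Similarly, the transform of $\rho\phi_x+\xi\phi_x'$ is
$$c_\rho\,\rho\,\psi^{\rho-1}(\psi/y-\psi')=c_\rho\,\rho\sum_{i\ge1}(1-s^i)X^i\psi^{\rho-1-i/\alpha},$$
which proves the second inequality.

If $\beta\le2$, then $\rho\le1/\alpha$, and the series for $\psi^\rho-y^\rho$ has only nonpositive powers. Thus $\phi_x-\phi_0$ is a constant plus the integral of a strictly positive function.

In general, rescaling (13) gives $\phi_x(\xi)=x^{\alpha\rho}\phi_1(x^\alpha\xi)$. So equality of the derivatives means that $x^\alpha\xi$ is a zero of the analytic function $\phi_1'-\phi_0'$. This function is not identically zero, because $\psi^\rho-y^\rho$ is not constant. ∎

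**Lemma 10 (Convergence).** *Suppose $n_*/n\to x$. Uniformly over $T/2\le j\le T$ and $\eta\in\Omega$, with $\xi=2\eta j/t$,*
$$t^\rho F^\circ_{\infty,j}=\phi_0(\xi)+o(1),\qquad t^\rho F_j^{(2)}=\phi_x(\xi)-\phi_0(\xi)+o_p(1).$$
*If $t^{1/\alpha}=o(n)$, then more precisely $t^\rho F_j^{(2)}=\frac{n_*}{n}\{c_1\xi^{\varsigma-1}+o_p(1)\}$.*

**Proof.** The first claim is a Riemann sum, dominated using (9). For the others, set
$$M_n(w)=\frac n{n_*}\,t^{\rho-1}\langle b,GEG_nEGb\rangle\big|_{z=w/t},$$
so that
$$\frac n{n_*}t^\rho F_j^{(2)}=\frac1{2\pi i}\oint_{t\Gamma_T}q(w/t)^jM_n(w)\,dw .$$
The proof of (11) bounds $\mathbb E\,1_{\mathcal E}|M_n|$ uniformly on $t\Gamma_T$ and on compact subsets of $\mathbb C\setminus[0,\infty)$. Moreover, $|q(w/t)^j|\le Ce^{-c|w|}$ on the contour, and $q(w/t)^j-e^{-\xi w}\to0$ locally uniformly.

By Vitali's theorem it therefore suffices to find the limit of $-M_n(-y)$ for each $y>0$. The integral then converges to the inverse Laplace transform of that limit at $\xi$. Put $\lambda=y/t$, $H=(\Sigma+\lambda)^{-1}$ and $R=(A_n+\lambda)^{-1}$.

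*Case 1: $t^{1/\alpha}=o(n)$.* This covers $x=0$ and $\rho\ge1$. For Gaussian samples with covariance $C$, the sample covariance satisfies $\mathbb E\|\hat C-C\|\lesssim\sqrt{\|C\|\operatorname{tr}C/n}+\operatorname{tr}C/n$ [9]. Taking $C=\Sigma H$ gives $\|H^{1/2}EH^{1/2}\|=o_p(1)$. Hence, with $u=Hb$,
$$\langle Eu,REu\rangle=(1+o_p(1))\|H^{1/2}Eu\|^2.$$
Write $S=S(\lambda)=\langle u,\Sigma u\rangle$. Conditioning on the variables $\langle z_i,u\rangle$ shows that
$$Eu\overset d=(Y-1)\Sigma u+\sqrt{YS/n}\;z',$$
where $nY\sim\chi^2_n$ and, independently, $z'\sim\mathcal N(0,\Sigma-\Sigma u\otimes\Sigma u/S)$.

Here $\|H^{1/2}\Sigma u\|^2\le S$, while $\|H^{1/2}z'\|^2$ has mean $D(\lambda)+O(1)$ and variance at most $2D(\lambda)$. So $\langle Eu,REu\rangle=(1+o_p(1))D(\lambda)S(\lambda)/n$. By (12), $-M_n(-y)\to c_1\Gamma(\varsigma)y^{-\varsigma}$, whose inverse transform is $c_1\xi^{\varsigma-1}$.

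*Case 2: $\rho<1$ and $x>0$.* Now $\lambda\asymp n^{-\alpha}$. By Lemma 7 and $\|R\|\le1/\lambda$, we have $R\preceq\Xi H$ for a scalar $\Xi$ with bounded moments of every order. Gaussian integration by parts gives
$$\mathbb E[A_nR]=\Sigma\,\mathbb E\big[\pi R-\tfrac1nRA_nR\big],\qquad \pi=1-\tfrac1n\operatorname{tr}(A_nR)\in(0,1).$$
By interlacing, replacing one $z_i$ changes $\pi$ by $O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}\pi=O(1/n)$. With $\lambda_*=\lambda/\mathbb E\pi$, the diagonal entries of the identity now read
$$\lambda\,\mathbb ER_{kk}=\frac{\lambda_*}{\lambda_*+\lambda_k}\Big\{1+O\Big(\frac{n^{-1/2}\lambda_k}{\lambda_k+\lambda}\Big)\Big\}.$$
Summing $1-\lambda\mathbb ER_{kk}$ over $k$ gives $1-\lambda/\lambda_*=D(\lambda_*)/n+O(n^{-1/2})$. By (8) and monotonicity, $t\lambda_*\to\psi(y)$.

Sign symmetry makes $\mathbb ER$ diagonal, so $\lambda\,\mathbb E\langle b,Rb\rangle\sim c_\rho\lambda_*^\rho$. The Gaussian Poincaré inequality gives
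$$\operatorname{Var}\langle b,Rb\rangle\le\tfrac4n\mathbb E\big[\langle Rb,\Sigma Rb\rangle\langle Rb,A_nRb\rangle\big]\lesssim t^{2-2\rho}/n .$$
Thus $t^{\rho-1}\langle b,Rb\rangle\to c_\rho\psi^\rho/y$ in probability. Also $t^{\rho-1}\langle b,Hb\rangle\to c_\rho y^{\rho-1}$, and $t^{\rho-1}\langle b,HEHb\rangle=O_p(n^{-1/2})$ by (6). Hence $-xM_n(-y)\to c_\rho(\psi^\rho-y^\rho)/y$, which is the transform of $\phi_x-\phi_0$. ∎

## Appendix E. The optimal stepsize

### E.1. Local coordinates

It suffices to prove Theorems 1 and 2 along subsequences on which $n_*/n\to x$ and both $B/B_*$ and $\ell\sqrt n$ converge in $[0,\infty]$. From (2),
$$\frac hB(\sigma^2+t^{-\rho})=(1+o(1))\,\ell^2t^{-\rho}. \tag{14}$$

**Interior regime: $B/B_*$ is bounded.** Here $\ell\to\ell_0>0$ and $h\to h_0\in[0,1]$. Use the coordinate $\eta=hv$ and the rescaled loss $\hat\Psi(v)=t^\rho L(hv)$.

If $\sigma=0$, then $h=1$ and $B$ is eventually constant. With $J$ and $\kappa$ as in (3), put
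$$\Psi_x(v)=\frac{\phi_x(2v)}{1-\kappa(v)}.$$
If $\sigma>0$, then $\omega h\to h_0$. Put $J=(0,2/h_0)$ and
$$\Psi_x(v)=\phi_x(2v)+\ell_0^2\sum_k\frac{v\lambda_k}{2-h_0v\lambda_k}.$$

**Edge regime: $B/B_*\to\infty$.** Here $h=1$ and $\ell\to0$. Use $\eta=\bar\eta-\ell v$, where $\bar\eta$ is the model's own edge, and let $J=(0,\infty)$. Put
$$\hat\Psi(v)=\frac{t^\rho}{\ell}\big\{L(\bar\eta-\ell v)-F_T^\circ(\bar\eta)\big\},\qquad \Psi_x(v)=2|\phi_x'(4)|\,v+\frac{2C_\sigma}{v},$$
with $C_\sigma=1$ if $\sigma>0$ and $C_\sigma=\phi_x(4)$ if $\sigma=0$.

In the *degenerate* subcase $\ell\sqrt n\to0$, we redefine $\ell=n^{-1/2}$ and set $C_\sigma=0$. The right side of (14) then becomes $o(\ell^2t^{-\rho})$.

Outside this subcase, $\Psi_x$ diverges at both ends of $J$. Moreover, either $\Psi_x$ or $\log\Psi_x$ has positive second derivative, because completely monotone functions are log-convex. So $\Psi_x$ has a unique minimizer $v_x^*$, and $\Psi_x''(v_x^*)>0$. In the degenerate subcase put $v_x^*=0$.

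### E.2. Kernel bounds

Fix a compact interval $I\subset J$ and a sufficiently small complex neighborhood $V$ of it. Whp, every $v\in V$ gives $\eta\in\Omega$ (for suitable $a$) and
$$|q(\mu_1)|\le1-ch\ell. \tag{15}$$
Indeed, $q(\mu_1)=1-2\ell v(1+o_p(1))$ in the edge regime, and $q(\mu_1)=1-2hv(1+o_p(1))$ when $h_0=0$. In the remaining cases (15) follows by compactness.

Assumption 2 gives $\ell t\ge t^{\varepsilon'}$ for some $\varepsilon'\in(0,1)$. Fix $P\ge(\rho+2)/\varepsilon'$ and define
$$w_j=\frac{h^2}{B}\big\{(1+h\ell j)^{-P}+(1+hj)^{-1-\gamma}\big\},\qquad f_j=(1+h\ell j)^{-P}+(1+hj)^{-\rho}.$$
Then $\sum_jw_j\lesssim k_0:=h/(B\ell)$. By (14), $k_0(\sigma^2+t^{-\rho})\lesssim\ell t^{-\rho}$, and in particular $k_0\lesssim\ell$. Splitting a convolution at its midpoint gives $w*w\lesssim w$.

By (15), the top part of $F_j$ is whp $O((1+h\ell j)^{-P})$ on $V$. By (9) and Lemma 8, the supremum of its bulk part has mean $O((1+hj)^{-\rho})$ on $\mathcal E$. We combine such mean bounds with Markov's inequality without further comment.

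**Lemma 11.** *Whp, at both widths, $|K_j|+|U_j|\le Cw_j$ for all $j\le T$ and $v\in V$. Moreover, for each fixed $a'\in(0,\frac12]$,*
$$\sum_{j\le T}w_j(\sigma^2+f_{T-j})\lesssim\ell t^{-\rho},\qquad \sum_{a'T\le j\le T}w_j(\sigma^2+f_{T-j})=o(\ell t^{-\rho}). \tag{16}$$

**Proof.** The bound on $K$ follows from (15), Lemma 8, and $\sum_k\lambda_k^2e^{-c\tau\lambda_k}\lesssim\tau^{-1-s}$.

Next, $\sum_{j\le T}|K_j|\le1-c$ on $V$ whp. This is immediate when $k_0\to0$, which holds except in the noiseless interior regime. In that regime each $K_j$ converges to its infinite-width value, and these values sum to $\kappa(v)<1$ on $I$. Dominated convergence gives the claim after shrinking $V$.

In each term of $K^{*r}_j$, some index is at least $j/r$. Therefore $|K^{*r}_j|\le Cr^{P+1}(1-c)^{r-1}w_j$, and summing over $r$ bounds $U$.

For $j\le T/2$ we have $f_{T-j}\lesssim t^{-\rho}$, so it remains to prove the second estimate in (16). For $j\ge a'T$ we have $w_j\lesssim h^2B^{-1}t^{-1-\gamma}$. If $\sigma>0$, the sum is $O(k_0t^{-\gamma})$. If $\sigma=0$, it is at most
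$$CB^{-1}t^{-1-\gamma}\big(\ell^{-1}+t^{(1-\rho)_+}\log t\big)=o(k_0t^{-\rho}),$$
by the choice of $\gamma$. Both bounds are $o(\ell t^{-\rho})$. ∎

### E.3. Convergence of the global minimizer

**Proposition 12.** *At width $n$, $\hat\Psi\to\Psi_x$ in probability, with all derivatives, uniformly on compact subsets of $J$. The coordinate $v_n$ of $\eta_n$ converges in probability to $v_x^*$. The same statements hold at infinite width with $x=0$.*

**Proof.** In (4), discard the terms $j\ge a'T$ using (16). In the remaining terms, the top part of $F_{T-j}$ is negligible by the choice of $P$, and $F^{(1)}$ is negligible because $\Lambda/n\to0$. Apply Lemma 10 and let $a'\to0$. For $v\in I$ this gives
$$N=(\sigma^2+F_T^\circ)\sum_{j\le T}U_j+o_p(\ell t^{-\rho}).$$
By Lemma 8 and summation of the geometric series, $\sum_{j\le T}K_j=\tilde\kappa+o_p(k_0)$, where
$$\tilde\kappa=\frac1B\Big\{\frac{\eta\mu_1}{2-\omega\eta\mu_1}+\sum_{k\ge2}\frac{\eta\lambda_k}{2-\omega\eta\lambda_k}\Big\}.$$
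Hence $\sum_{j\le T}U_j=\tilde\kappa/(1-\tilde\kappa)+o_p(k_0)$. When $k_0\to0$, this holds because the higher convolutions contribute $O(k_0^2)$. Otherwise it follows by dominated convergence.

In the edge regime, $\tilde\kappa=(1+o_p(1))\,2/(B\ell v)$. In every regime, $t^\rho F_T^\circ(\eta)-\phi_x(2\eta/h)\to0$ in probability, uniformly on $\Omega$. Cauchy's estimate extends this to the derivative in $\eta/h$. Together with (14), these facts give $\hat\Psi(v)\to\Psi_x(v)$ on $I$. Since $\sup_V|\hat\Psi|=O_p(1)$ by Lemmas 8 and 11, Vitali's theorem gives the first claim.

It remains to exclude minimizers outside $I$. Let $[\eta_-,\eta_+]$ be the image of $I$. For $\eta\ge\bar\eta$, the top mode gives $L\ge1/2$ whp. Lemma 6 gives
$$L(\eta)\ge F_T^\circ(\eta_-)\qquad(\eta\le\eta_-),$$
$$L(\eta)\ge F_T^\circ(\bar\eta)+\big(\sigma^2+F_T^\circ(\bar\eta)\big)\sum_{j\le T}U_j(\eta_+)\qquad(\eta_+\le\eta\le\bar\eta).$$
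Rescale these bounds as in the definition of $\hat\Psi$. By the limits just proved, they become arbitrarily large as $I$ increases to $J$. For $\sigma=0$ this uses $t^\rho F_T^\circ(\bar\eta)\ge c$ whp, which follows from Lemmas 8 and 10. So $v_n\in I$ whp for a large enough $I$, and hence $v_n\to v_x^*$.

In the degenerate subcase, fix $v_+>0$. The first lower bound shows that, whp, every $v\ge v_+$ has a larger loss than $v_+/2$. Thus $v_n\to0$. ∎

In particular, $\eta_\infty\asymp h$ and $L_\infty(\eta_\infty)\asymp t^{-\rho}$.

## Appendix F. Fast-transfer rates and their failure

### F.1. Proof of Theorem 1

The hypothesis says $\ell\sqrt n\to\infty$. By (7), the two edges differ by $o_p(\ell)$. We may therefore use the infinite-width coordinate $v$ for both models. Whp, (15) holds for every $\mu$ between $1$ and $\mu_1(A_n)$. Put
$$\epsilon=\delta+\frac1{\ell\sqrt n},\qquad\text{so that}\qquad \ell\epsilon\le2\delta.$$

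**The case $x>0$.** Here $\delta\asymp1$. Proposition 12 gives $b_{n,T}=O_p(h\ell)$ and $c_{n,T}=O_p(\ell t^{-\rho})$. It also shows that $t^\rho a_{n,T}$ converges to $\min\Psi_x-\min\Psi_0$ in the interior regime, and to $\phi_x(4)-\phi_0(4)$ in the edge regime. Both limits are positive by Lemma 9.

From now on $x=0$, so $\epsilon\to0$.

**Upper bounds.** By (15), the $r$th derivatives in $\mu$ of $q(\mu)^j$ and $\mu^2q(\mu)^{j-1}$ between the two top eigenvalues are $O(\ell^{-r}(1+h\ell j)^{-P})$, for $r\le2$. So the top parts of $F_{n,j}$ and $F_{\infty,j}$ differ by $O_p(\epsilon)(1+h\ell j)^{-P}$. With Lemma 8, we also get $|K_{n,j}-K_{\infty,j}|\le O_p(\epsilon)w_j$.

Let $\mathbf 1$ be the convolution unit. The identity
$$U_n-U_\infty=(\mathbf 1+U_n)*(K_n-K_\infty)*(\mathbf 1+U_\infty) \tag{17}$$
gives $|U_{n,j}-U_{\infty,j}|\le O_p(\epsilon)w_j$. Lemma 8 and (16) then yield
$$\sup_V|N_n-N_\infty|=O_p(\epsilon\ell t^{-\rho}),\qquad \sup_\Omega|F^\circ_{n,T}-F^\circ_{\infty,T}|=O_p(\delta t^{-\rho}).$$
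The top parts of $F_T$ differ by $o_p(\epsilon\ell t^{-\rho})$ on $V$.

Apply Cauchy's estimate on $V$ to the first bound, and on $\eta$-discs of radius $ch$ to the second. Since $|d\eta/dv|\asymp h\ell$,
$$\sup_I|L_n-L_\infty|=O_p(\delta t^{-\rho}),\qquad \sup_I|\partial_v(L_n-L_\infty)|=O_p(\epsilon\ell t^{-\rho}). \tag{18}$$
Both minimizers converge to $v_0^*$, near which $\partial_v^2L_\infty\asymp\ell t^{-\rho}$. Hence $|v_n-v_\infty|=O_p(\epsilon)$. This gives $b_{n,T}=O_p(h\ell\epsilon)$ and $c_{n,T}=O_p(\ell\epsilon^2t^{-\rho})$, as claimed.

Since $\ell\epsilon^2=o(\delta)$, (18) also gives
$$a_{n,T}=|L_n(\eta_\infty)-L_\infty(\eta_\infty)|+o_p(\delta t^{-\rho})=O_p(\delta t^{-\rho}).$$

**Lower bound on the loss gap.** Fix $\eta=\eta_\infty$ and put $U_{\infty,0}=1$. By (4),
$$L_n-L_\infty=\sum_{j=0}^TU_{\infty,j}\big(F^{(1)}_{T-j}+F^{(2)}_{T-j}\big)+\sum_{j=1}^T(U_{n,j}-U_{\infty,j})(\sigma^2+F_{\infty,T-j})+o_p(\delta t^{-\rho}).$$
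We omitted the product of the two differences, which is $O_p(\epsilon^2\ell t^{-\rho})$. We also omitted the top part of $F_n-F_\infty$. It contributes $o_p(\epsilon\ell t^{-\rho})$, by the choice of $P$ for $j\le T/2$ and by (16) otherwise.

By (7), Taylor's theorem and Lemma 8, $K_n-K_\infty$ is linear in the diagonal of $E$, up to an error $o_p(\epsilon)w$. By (17), the same holds for $U_n-U_\infty$. By Lemmas 8 and 10 and (16), the $F^{(2)}$ terms sum to $(c_2+o_p(1))t^{-\rho}n_*/n$ for some $c_2>0$. Therefore
$$L_n-L_\infty=\operatorname{tr}(QE)+c_2t^{-\rho}\frac{n_*}{n}+o_p(\delta t^{-\rho}) \tag{19}$$
for a deterministic real symmetric $Q$. By (10), its off-diagonal entries are
$$Q_{kl}=b_kb_l\sum_{j=0}^TU_{\infty,j}\,p_{T-j}[\lambda_k,\lambda_l].$$

For $k,l\ge2$ all these divided differences are nonpositive, so there is no cancellation. Put $d=t^{1/\alpha}$. For $k\ge2d$ and $2\le l\le d$, the term $j=0$ alone gives $|Q_{kl}|\ge c|b_kb_l|/\lambda_l$. By (6),
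$$\operatorname{Var}\operatorname{tr}(QE)\gtrsim\frac1n\sum_{k\ge2d}b_k^2\lambda_k\sum_{2\le l\le d}\frac{b_l^2}{\lambda_l}\asymp t^{-2\rho}\frac\Lambda n .$$

Finally, $\operatorname{tr}(QE)$ is an average of $n$ i.i.d. centered Gaussian quadratic forms. Their kurtosis is at most $15$, so the standardized average is asymptotically normal by Lyapunov's theorem. The mean and standard deviation of the leading terms in (19) sum to at least $c\delta t^{-\rho}$. Hence $a_{n,T}=\Theta_p(\delta t^{-\rho})$. ∎

### F.2. Proof of Theorem 2 and Corollary 3

(a) This is the edge regime, where $v_x^*=(C_\sigma/|\phi_x'(4)|)^{1/2}$. Proposition 12 and (7) give
$$\sqrt n\,(\eta_n-2/\omega)\Rightarrow\mathcal N\big(-v_x^*\chi^{-1/2},\,8\big).$$
Thus $p=\mathbb P\{\mathcal N(0,1)>v_x^*/\sqrt{8\chi}\}$. If $\sigma=x=0$ and $\chi<\infty$, then $v_0^*=2/\sqrt\rho$, which gives the stated formula.

With probability $p-o(1)$ we have $\eta_n\ge2/\omega+n^{-1/2-\varepsilon/4}$. On this event, $L_\infty(\eta_n)\ge q(1)^T\ge\exp(cn^{3\varepsilon/4})$, which proves the bound on $c_{n,T}$.

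(b) This is the interior regime. By Proposition 12,
$$t^\rho c_{n,T}\xrightarrow{P}\Psi_0(v_x^*)-\Psi_0(v_0^*),$$
and $t^\rho a_{n,T}$ has a positive limit. So it suffices to show that $\Psi_x'(v_0^*)\ne0$.

If $\sigma=0$, Lemma 9 gives
$$(\log\Psi_x-\log\Psi_0)'(v)=\frac{2\phi_x'(2v)}{\phi_x(2v)}+\frac\rho v>0.$$
If $\sigma>0$, then $\Psi_x'(v_0^*)=2(\phi_x'-\phi_0')(2v_0^*)$. By Lemma 9 this is nonzero, apart from the stated exceptions.

For Corollary 3, Theorem 1 gives $c_{n,T}/a_{n,T}=O_p(\ell\delta+1/(\ell\sqrt n))$, which tends to zero under the two conditions. If either condition fails, one part of Theorem 2 applies along a subsequence. In part (a), transfer is not fast because $a_{n,T}\le\|b\|^2$. ∎

## Appendix G. Transfer across scales

### G.1. Proof of Theorem 4

Let $\bar F=\min_\theta\|b-Z\theta\|^2$, and let $\mu_n$ be the smallest nonzero eigenvalue of $A_n$. Whp,
$$\operatorname{tr}A_n\le C,\qquad \mu_1\ge\tfrac12,\qquad \mu_n\ge cn^{-\alpha},\qquad \bar F\ge cn^{-\alpha}.$$
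For the last two bounds, keep only the first $2n$ coordinates. The bound on $\mu_n$ follows from the smallest singular value of a $2n\times n$ Gaussian matrix. Also, $\bar F/\lambda_{2n}$ is at least the squared distance from $(b_k/\sqrt{\lambda_k})_{k\le2n}$ to a uniformly random $n$-dimensional subspace. That vector has norm at least one, so the squared distance exceeds $1/4$ whp.

Take $\eta_0=C_0n^\alpha\log(BT)/T\to0$ and put $\varrho=\eta_0\mu_n/2$. At $\eta_0$ we have $q(\mu)\le e^{-\eta_0\mu}$ on the spectrum. Hence
$$F_j\le\bar F+\|b\|^2e^{-\varrho j},\qquad \sum_jK_je^{\varrho j}\le C\eta_0/B.$$
The second bound passes to $U$ by summing a geometric series. So (4) gives
$$L_n(\eta_0)\le\bar F+C(\sigma^2+\bar F)\eta_0/B+2\|b\|^2e^{-\varrho T}.$$
For large $C_0$ we have $e^{-\varrho T}\le(BT)^{-1}\lesssim\bar F\eta_0/B$, so the last term is absorbed by the second.

For $\eta\ge C_1\eta_0$, Lemma 6 and the top part of $K$ give
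$$L_n(\eta)\ge\bar F+(\sigma^2+\bar F)\sum_{j\le T}K_j(C_1\eta_0)\ge\bar F+cC_1(\sigma^2+\bar F)\eta_0/B.$$
For a large constant $C_1$ this exceeds $L_n(\eta_0)$. Thus $\eta_n\le C_1\eta_0$, and
$$L_\infty(\eta_n)\ge\sum_kk^{-\beta}e^{-C\eta_0Tk^{-\alpha}}\gtrsim(\eta_0T)^{-\rho}.\qquad∎$$

### G.2. Proof of Theorem 5

With $B$ fixed and $n_*\asymp n$, definition (2) and Assumption 1 give $T_n\gtrsim n$. So Assumption 2 holds and we are in the interior regime. By Proposition 12, the rescaled losses at width $M$ converge to $\Psi_x$ on $\mathcal G$, and their global minimum converges to $\min_J\Psi_x$.

It therefore suffices to show that $t^\rho$ times the proxy's score converges to $\Psi_x(v)$ for each fixed $v\in J$. For score (i), this is Proposition 12.

For score (ii), let $\rho<1$ and $W=\lceil T/\log T\rceil$. The proof of Proposition 12 also applies to the average of $R_j$ over the last $W=o(T)$ steps, because each error there is either uniform in $j$ or bounded in mean. We must show that the single-run average differs from this by $o_p(t^{-\rho})$. All norms below are conditional on the sketch.

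**Higher moments.** Take $r=2$ if $\sigma>0$, and $r>1$ close to $1$ if $\sigma=0$. We use two inequalities.

- If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{2r}^2\le\|X\|_{2r}^2+(2r-1)\|Y\|_{2r}^2$ [12].
- If $Y$ is a Gaussian polynomial of degree at most two, then $\|Y\|_{2r}\le(2r-1)\|Y\|_2$ by hypercontractivity.

Apply the first to each coordinate update, and the second to $\zeta_{j,k}$ given the past. By Minkowski's inequality, the numbers $\|u_{j,k}\|_{2r}^2$ obey recursion (5) as an upper bound, with $B$ replaced by $B'=B/(2r-1)^3$.

The bounds of Lemmas 8 and 11 remain valid for $B'$. They use only that $\omega\ge1$ is bounded, together with (15) and $\sum_j|K_j|\le1-c$. These conditions persist because $h\to0$ if $\sigma>0$, and because $r$ is close to $1$ if $\sigma=0$.

Since $F_j$ decreases in $j$, summing the mean bounds over dyadic values of $1+hj$ gives $\max_{j\le T}F_j/f_j=O_p(\log t)$. Also $\sum_{i\le j}w_i(\sigma^2+f_{j-i})\lesssim f_j$ for $j\le T$. So (4) gives
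$$\sum_k\|u_{j,k}\|_{2r}^2\le\Xi f_j\quad(j\le T),\qquad 1\le\Xi=O_p(\log t).$$

**Martingale error.** Let $M_{j,k}=u_{j,k}^2-\mathbb E_{j-1}u_{j,k}^2$ and $Y_j=\sum_{i=1}^j\sum_kq(\mu_k)^{j-i}M_{i,k}$, with $Y_j=0$ for $j\le0$. Iterating (5) gives
$$\|u_j\|^2-R_j=Y_j+(U*Y)_j.$$
Since $\sum_{j\le T}U_j=O(1)$ whp, it suffices to bound the average $\bar Y$ of $Y$ over any $W$ consecutive indices at most $T$.

Such an average is a sum of martingale differences $\Delta_i=\sum_k\pi_{ik}M_{i,k}$, with
$$0\le\pi_{ik}\le\frac1{W(1-q(\mu_k))}\lesssim\frac1{Wh\mu_k}.$$
Moreover,
$$M_{i,k}=-2\eta\mu_k(1-\eta\mu_k)u_{i-1,k}\zeta_{i,k}+\eta^2\mu_k^2\big(\zeta_{i,k}^2-\mathbb E_{i-1}\zeta_{i,k}^2\big).$$
Bound the linear part of $\Delta_i$ using the covariance of $\zeta_i$. Bound the quadratic part using Minkowski's inequality and $\operatorname{tr}A_n\le C$. By (14), $\sigma^2\lesssim f_i/h$, so
$$\|\Delta_i\|_r\lesssim\frac\Xi W\Big\{\sqrt{f_i(\sigma^2+f_i)}+h(\sigma^2+f_i)\Big\}\lesssim\frac{\Xi f_i}{W\sqrt h}.$$

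The von Bahr–Esseen inequality [2] states that $\|\sum_i\Delta_i\|_r^r\le2\sum_i\|\Delta_i\|_r^r$ for martingale differences and $1\le r\le2$. Since either $r=2$ or $h=1$, it gives
$$\|\bar Y\|_r\lesssim\frac{\Xi\,t^{(1/r-\rho)_+}\log t}{Wh}=O_p\big(t^{-1+(1/r-\rho)_+}\log^3t\big).$$
This is $o_p(t^{-\rho})$ because $r>1$ and $\rho<1$. ∎
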